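\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Row Ordering Removes the Error Floor of Isolated Trapping Sets in Saturating Decoders of Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the error floor of the saturating sum-product algorithm (SPA) can be lowered by changing only the order in which the rows of the parity-check matrix are processed. We consider regular low-density parity-check (LDPC) codes of variable degree at least three over the Gaussian channel. The channel values are clipped, and the messages saturate at a fixed, sufficiently large level $M$. No linear or Gaussian approximation is used. For a trapping set (TS) that contains no stopping set and has a tree-like neighborhood, and for any noise level below the SPA threshold, we construct a schedule with $J$ layers whose failure probability is doubly exponentially small in $J$. For elementary TSs without 4-cycles in which every variable node has an unsatisfied check, a second construction gives failure probability $\exp(-M^{\Omega(J)})$. At high signal-to-noise ratio (SNR), no schedule with $J$ layers does better than $\exp(-M^{O(J)})$ on a TS that supports a saturated erroneous state. We then consider regular ensembles of length $n$ from which small stopping sets are expurgated. A schedule with $O(\log\log n)$ layers, computed from the graph in polynomial time, brings the average frame error rate within a constant factor of that of maximum-likelihood decoding. At high SNR, flooding and all schedules with $o(\log\log n)$ layers have a polynomial floor whose exponent stays bounded as the expurgation size grows.
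\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error floor of iteratively decoded low-density parity-check (LDPC) codes is mostly caused by small subgraphs called trapping sets (TSs)~\cite{richardson}. Their effect is commonly estimated with a linear state-space model, in which the rest of the Tanner graph is treated as a tree~\cite{sun,schlegel,butler}. This effect depends strongly on message saturation. Zhang and Siegel~\cite{zhangsiegel} showed that the non-saturating sum-product algorithm (SPA) corrects a TS that contains no stopping set, provided that the TS is well separated and all channel values outside it are correct. Practical decoders, however, do saturate.

Practical decoders also tend to use layered schedules~\cite{hocevar,sharon}. Farsiabi and Banihashemi extended the linear model to row layered~\cite{FBrow} and column layered~\cite{FBcol} decoders. They found that the order of the layers changes both the transition matrix of a TS and the distributions of the messages that enter it. By searching over all orders, they obtained floors well below those of flooding. Raveendran and Vasi\'c~\cite{raveendran} showed that a layered Gallager-B decoder corrects the weight-three patterns on a $(5,3)$ TS on which flooding fails. Graph-based, dynamic, optimized and ensemble schedules have been studied in~\cite{xiao,casado,lee,chang,krieg}. On the other hand, Tomasoni, Bellini and Ferrari~\cite{tomasoni} showed, in a model of the saturating min-sum decoder, that the equilibria and the threshold of an absorbing set do not depend on the update order.

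These results leave open how much can be gained from the order. No order removes an erroneous equilibrium, so the gain could conceivably be limited to a constant factor. To the best of our knowledge, neither an unbounded gain nor a limit on the gain has been proved for the saturating SPA.

In this paper, we prove both. We consider $(d_v,d_c)$-regular graphs with $d_v\ge3$ over the additive white Gaussian noise (AWGN) channel. Channel values are clipped at $K$ and messages at $M$. Both levels are fixed, $K$ is large, and $M$ is large in terms of $K$ and of the TSs involved. Our upper bounds hold at every noise level below the SPA threshold. Our lower bounds hold above an explicit signal-to-noise ratio (SNR). The main results are as follows.
\begin{enumerate}
\item A TS that contains no stopping set and has a tree-like neighborhood can be made arbitrarily harmless by ordering alone. With $J$ layers, its failure probability can be made $\exp(-2^{\Omega(J)})$. If the TS is \emph{stable}, meaning that it supports a saturated erroneous state, then every schedule fails with probability at least $\exp(-M^{O(J)})$ (Theorem~\ref{th:ts}).
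\item For elementary TSs without 4-cycles in which every variable node has an unsatisfied check, the failure probability can be made $\exp(-M^{\Omega(J)})$. For such sets, when they are stable, the number of layers thus multiplies the effective word length $\log M$, up to a constant factor. The $(5,5)$ structure of~\cite{FBrow} is one of them.
\item The first construction applies to finite codes whose short cycles lie in an isolated subgraph that can be peeled in a bounded number of rounds. It also applies to all quasi-cyclic (QC) liftings of such graphs, where it is a permutation of row blocks (Theorem~\ref{th:code} and Corollary~\ref{cor:qc}).
\item In the regular ensemble of length $n$ with stopping distance at least $s$, where $sd_v$ is even, $O(\log\log n)$ layers give an average frame error rate (FER) of order $n^{-s(d_v-2)/2}$. This is the order of the maximum-likelihood (ML) floor. With flooding, or with any $o(\log\log n)$ layers, the average FER is at least $n^{-k_0-o(1)}$, where $k_0$ depends only on $d_v$ (Theorem~\ref{th:ens}). No isolation assumption is needed here.
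\end{enumerate}

The gain comes from the check nodes around the TS. If they are processed from far to near, the messages entering the TS are saturated and very reliable already in the first iteration. The erroneous equilibrium still exists, but the decoder almost never approaches it. Our bound on the reliability of these messages adapts the density evolution (DE) analysis of saturated decoders by Kudekar, Richardson and Iyengar~\cite{kri} to layered computation trees. The use of separate saturation levels for channel values and messages follows~\cite{tomasoni,kri}.

Section~\ref{sec:pre} contains the preliminaries. Section~\ref{sec:det} gives deterministic results on the messages inside and around a TS. The failure probability of a single TS is bounded in Section~\ref{sec:ts}, and the error floor of codes and ensembles in Section~\ref{sec:code}. Section~\ref{sec:con} concludes the paper.

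\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Throughout, $G$ is a $(d_v,d_c)$-regular Tanner graph without parallel edges, with $3\le d_v<d_c$. The neighborhoods of a variable node (VN) $u$ and a check node (CN) $c$ are $\partial u$ and $\partial c$. We write
\[
w=d_v-1,\qquad \kappa=d_c-1,\qquad J_0=d_cw+1 .
\]
By greedy coloring, any set of CNs can be split into $J_0$ groups so that no two CNs of a group share a VN. The value of $x$ clipped to $[-M,M]$ is denoted by $[x]_M$, and $Q$ is the Gaussian tail function.

\subsection{Saturating SPA and layered schedules}
By symmetry, we assume that the all-zero codeword is sent. The received values $r_u$ are independent Gaussian variables with mean $1$ and variance $\sigma^2$. The channel log-likelihood ratios (LLRs) are $\lambda_u=[2r_u/\sigma^2]_K$. The decoder stores the CN to VN messages $x_{c\to v}$, which are initially zero. An \emph{active} CN $c$ replaces its outgoing messages by
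\begin{equation}\label{eq:upd}
x_{c\to v}=\Big[\mathop{\boxplus}_{u\in\partial c\setminus v}y_{u\to c}\Big]_M,\qquad
y_{u\to c}=\lambda_u+\sum_{c'\in\partial u\setminus c}x_{c'\to u},
\end{equation}
where $x\boxplus y=\ln\frac{1+e^{x+y}}{e^x+e^y}$. A VN $u$ is \emph{in error} if its total LLR, $\lambda_u+\sum_{c\in\partial u}x_{c\to u}$, is not positive. Decisions are made at the ends of iterations.

A \emph{layering with $J$ layers} assigns each CN to one of the layers $1,\dots,J$, some of which may be empty. In iteration $\ell$, the CNs of layer $j$ are active at time $t=(\ell-1)J+j$, and they read the messages stored at time $t-1$. A layering is \emph{proper} if no two CNs of a layer share a VN. A proper layering is equivalent to processing the rows one at a time in a fixed order, and gives the row layered decoder of~\cite{FBrow}. Flooding is the layering with $J=1$. All layerings that we construct are proper, while our lower bounds apply to all layerings.

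The sign of a box-plus sum is the product of the signs of its terms. Its magnitude is the box-plus sum of their magnitudes, and is at most the smallest of them. Moreover,
\begin{equation}\label{eq:box}
e^{-(x\boxplus y)}=\frac{e^{-x}+e^{-y}}{1+e^{-x-y}}\le e^{-x}+e^{-y}.
\end{equation}
With $\theta=K+\ln\kappa$, every update therefore satisfies
\begin{equation}\label{eq:low}
x_{c\to v}\ge\min\Big\{M,\ \min_{u\in\partial c\setminus v}\ \sum_{c'\in\partial u\setminus c}x_{c'\to u}-\theta\Big\}.
\end{equation}

We use two conditions on the channel.
\begin{itemize}
\item[(A)] The noise level is below the SPA threshold. That is, in the DE of the unclipped flooding SPA on the $(d_v,d_c)$-regular tree, the Bhattacharyya parameter of the messages tends to zero~\cite{mct}.
\item[(B)] $\kappa\, e^{-1/(2\sigma^2)}<1$.
\end{itemize}
Condition (B) implies (A). For $(3,6)$-regular codes, it holds above $E_b/N_0=5.1$~dB.

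\emph{Standing assumption.} In all statements, $K\ge K_0$ and $M\ge M_0$. Here $K_0\ge1+\ln\kappa$ depends only on the degrees and $\sigma$. The level $M_0\ge3\theta$ may also depend on $K$ and on the TS, depth bound or expurgation size in the statement. Neither depends on $J$ or on the block length.

\subsection{Trapping sets}
For a finite set $\cS$ of VNs, let $\Gamma(\cS)$ be the set of adjacent CNs, and let $G(\cS)$ be the subgraph induced by $\cS\cup\Gamma(\cS)$. A nonempty $\cS$ is a \emph{stopping set} if $G(\cS)$ has no CN of degree one.

Set $\cS_0=\cS$, and obtain $\cS_i$ by removing from $\cS_{i-1}$ all VNs adjacent to a degree-one CN of $G(\cS_{i-1})$. We call this step round $i$ of peeling. The \emph{depth} of $\cS$ is the least $h$ with $\cS_h=\emptyset$. It is finite if and only if $\cS$ contains no stopping set.

We call $\cS$ an $(a,b)$ \emph{elementary TS} (ETS) if $|\cS|=a\ge2$, the graph $G(\cS)$ is connected, $b$ of its CNs have degree one, and the others have degree two. These CNs are called \emph{unsatisfied} and \emph{missatisfied}, respectively. An ETS with $b=0$ is the support of a codeword. Every other ETS has finite depth. Let $b_u$ be the number of unsatisfied CNs adjacent to $u$.

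\begin{mydef}\label{def:stable}
An ETS $\cS$ is \emph{stable} if there are numbers $z_{c\to v}\in\{0,1\}$, for missatisfied $c$ and $v\in\partial c\cap\cS$, such that
\[
z_{c\to v}\le\sum_{c'\ne c}z_{c'\to u}-b_u
\]
whenever $\partial c\cap\cS=\{u,v\}$. The sum is over the other missatisfied CNs of $u$.
\end{mydef}

\begin{ex}\label{ex:star}
If $b_u\le(d_v-2)/2$ for all $u$, then $z\equiv1$ shows that $\cS$ is stable. For $d_v\ge4$, let $\cS^*$ be the $(d_v,d_v)$ ETS in which every two VNs share one missatisfied CN. It is stable and has depth one. For $d_v=5$, it is the dominant structure of the first code simulated in~\cite{FBrow}.

For $d_v=3$, let $\cS^*$ be the $(5,1)$ ETS obtained from the complete graph on four VNs by subdividing one edge with a fifth VN $u$. It is also stable: take $z=0$ for the two messages that forward the outputs of $u$, and $z=1$ otherwise.
\end{ex}

\subsection{Computation trees}
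The \emph{predecessors} of a directed edge $(c,v)$ are the edges $(c',u)$ with $u\in\partial c\setminus v$ and $c'\in\partial u\setminus c$. Unfolding (\ref{eq:upd}) until initial messages are reached gives the \emph{computation tree} of a message. The \emph{height} and the \emph{reach} of the message are the least and the greatest number of computed messages on a path from the root to a leaf. A message computed in iteration $\ell$ has height at least $\ell$ and reach at most $J\ell$. A tree is \emph{balanced} if every message in it has reach at most $J_0$ times its height.

The first lemma shows that an error carried along a single path disappears in three steps. Define the nondecreasing function
\[
\phi(0)=-M,\quad\phi(1)=-\theta,\quad\phi(2)=M-2\theta,\quad\phi(i)=M\ \text{ for }3\le i\le\infty .
\]

\begin{lem}\label{lem:heal}
Suppose that, for each $u\in\partial c\setminus v$, the messages entering $u$ from CNs other than $c$ all equal $M$, except for at most one, which is at least $\phi(i)$. Then the update gives $x_{c\to v}\ge\phi(i+1)$.
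\end{lem}
\begin{proof}
Since $w\ge2$, (\ref{eq:low}) gives $x_{c\to v}\ge\min\{M,M+\phi(i)-\theta\}$. Now use $M\ge3\theta$.
\end{proof}

The next result is proved in the appendix. Doubly exponential bounds of this type are well known for unclipped decoders~\cite{lentmaier}; see~\cite{kri} for saturated flooding decoders.

\begin{pro}\label{pro:tree}
Assume (A). Let $x$ be a message of height at least $H\ge2\log_2M$ whose computation tree is balanced and has distinct VNs. Then
\[
\Pr\{x\ne M\}\le\exp(-2^{H/3}).
\]
Under (B), the tree need not be balanced, and the bound remains valid if any of the channel LLRs are fixed to $K$.
\end{pro}

\section{Messages Inside and Around a Trapping Set}\label{sec:det}
The results of this section are deterministic. Subsection~\ref{sub:in} describes the two possible behaviors of a TS whose external inputs are saturated. Subsection~\ref{sub:out} shows that the rest of the graph, once decoded, cannot be disturbed by the TS.

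\subsection{Messages inside a TS}\label{sub:in}
We say that $c\in\Gamma(\cS)$ is \emph{supported} if, for each $u\in\partial c\setminus\cS$, all messages entering $u$ from CNs other than $c$ equal $M$. In that case $y_{u\to c}\ge2M-K$ for these $u$, and the inner minimum in (\ref{eq:low}) can be restricted to $u\in\cS$.

The following lemma is a counterpart, for saturated messages, of the result of~\cite{zhangsiegel}. The level $M_0$ that it needs depends on $\cS$ only through the depth.

\begin{lem}\label{lem:peel}
Let $\cS$ have depth $h<\infty$. Suppose that the CNs of $\Gamma(\cS)$ occupy at most $J_0$ layers and are supported whenever they are active, starting from the first iteration. Then, for any channel values, all messages from $\Gamma(\cS)$ to $\cS$ equal $M$ from the end of iteration $2h+1$ on.
\end{lem}
\begin{proof}
We consider only messages from $\Gamma(\cS)$ to $\cS$. If they are all at least $-N\le0$, then after one more layer they are at least $-(wN+\theta)$. During the first $2h$ iterations, they are therefore at least $-N$ with $N=\theta w^{2hJ_0}$. Put $\theta'=\theta+wN$. By (\ref{eq:low}), the following rule holds during these iterations. If each $u\in\cS\cap\partial c\setminus v$ stores a message of at least $M-j\theta'$ from a CN other than $c$, then the update gives $x_{c\to v}\ge M-(j+1)\theta'$.

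Let $i(v)$ be the round in which $v$ is peeled, and let $c(v)$ be a degree-one CN that removes it. All other neighbors of $c(v)$ in $\cS$ are peeled in earlier rounds, so the CNs $c(v)$ are distinct. Define the \emph{rank} of an edge $(c,v)$ of $G(\cS)$ as
\[
\begin{cases}
i(v) & \text{if } c=c(v),\\
h+1 & \text{if } c \text{ is not of the form } c(v'),\\
2h+2-i(v') & \text{if } c=c(v') \text{ with } v'\ne v.
\end{cases}
\]
In the last case $i(v')\ge2$, so all ranks are at most $2h$.

Every $u\in\cS\cap\partial c\setminus v$ has an edge $(c',u)$ with $c'\ne c$ whose rank is smaller than that of $(c,v)$. Indeed, we can take $c'=c(u)$ unless $c=c(u)$. If $c=c(u)$, take any other CN $c'$ of $u$. Then $(c',u)$ has rank $h+1$, or $c'=c(u')$ with $i(u')>i(u)$. In both cases its rank is below $2h+2-i(u)$.

By induction on $j$, an edge of rank $j$ carries at least $M-j\theta'$ after each of its updates in iterations $j,\dots,2h$. If $M\ge4h\theta'+\theta$, all messages are thus at least $(M+\theta)/2$ at the end of iteration $2h$. By (\ref{eq:low}), every later update produces $M$.
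\end{proof}

The lemma holds for every ordering of $\Gamma(\cS)$ within the $J_0$ layers. It is thus independent of the dominant eigenvalue of the layered transition matrix of~\cite{FBrow}. The next lemma shows that support that arrives late can be useless.

\begin{lem}\label{lem:lock}
Let $\cS$ be a stable ETS with $\lambda_u=-K$ for all $u\in\cS$. Suppose that at some time $x_{c\to v}\le-Mz_{c\to v}$ for all missatisfied $c$ and $v\in\partial c\cap\cS$. If the missatisfied CNs are supported whenever they are active afterwards, then these inequalities persist, and all VNs of $\cS$ remain in error.
\end{lem}
\begin{proof}
Let the missatisfied CN $c$ join $u$ and $v$. Each unsatisfied CN sends at most $M$, so Definition~\ref{def:stable} gives $y_{u\to c}\le-K-Mz_{c\to v}$. The external inputs of $c$ are positive, so the new $x_{c\to v}$ is negative. If $z_{c\to v}=1$, then by (\ref{eq:box}) its magnitude $\mu$ before clipping satisfies
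\[
e^{-\mu}\le e^{-M-K}+\kappa e^{K-2M}\le e^{-M}.
\]
Hence $x_{c\to v}=-M$. Finally, the total LLR of $u$ is $y_{u\to c}+x_{c\to u}\le-K$.
\end{proof}

\subsection{Messages around a TS}\label{sub:out}
For a set $\cZ$ of VNs, let $G/\cZ$ be the multigraph obtained by deleting the edges of $G(\cZ)$ and merging all nodes of $G(\cZ)$ into a single node.

\begin{mydef}
For $2\le R\le\infty$, the set $\cZ$ is an \emph{$R$-core} if $G/\cZ$ has no cycle of length at most $4R+2$.
\end{mydef}

Thus $G(\cZ)$ contains all short cycles, and its neighborhood is a forest. The core itself may be large and disconnected.

Let $\delta(c,v)$ be the least number of predecessor steps that lead from $(c,v)$ to an edge $(c',u)$ with $c'\in\Gamma(\cZ)$. In particular, $\delta(c,v)=0$ for $c\in\Gamma(\cZ)$. An edge, and any message on it, is \emph{exposed} if $\delta$ is finite and at most $R$. In $G/\cZ$, two different non-backtracking walks of length at most $2R+1$ cannot have the same ends. This has two consequences.
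\begin{itemize}
\item[(P1)] A VN outside $\cZ$ has at most one exposed incoming edge.
\item[(P2)] The computation tree of an unexposed message of reach at most $R$ has distinct VNs.
\end{itemize}

\begin{lem}\label{lem:settle}
Let $\cZ$ be an $R$-core and $I\ge4$. Suppose that all unexposed messages computed in iterations $I-3,\dots,I$ equal $M$. Then, from the end of iteration $I$ on, all CNs of $\Gamma(\cZ)$ are supported and no VN outside $\cZ$ is in error.
\end{lem}
\begin{proof}
We claim that, for $j=0,1,2,3$, all stored messages satisfy $x_{c\to v}\ge\phi(\min\{\delta(c,v),j\})$ from the end of iteration $I-3+j$ to the end of iteration $I$. This is trivial if $j=0$ or $\delta(c,v)=0$. Otherwise, all neighbors of $c$ lie outside $\cZ$, and each predecessor of $(c,v)$ has $\delta\ge\delta(c,v)-1$. By (P1), Lemma~\ref{lem:heal} gives the induction step.

At the end of iteration $I$, we thus have $x_{c\to v}\ge\phi(\delta(c,v))$ on every edge. These inequalities force all unexposed messages to equal $M$. By (P1) and Lemma~\ref{lem:heal}, they are therefore preserved by every later update. By (P1) again, the CNs of $\Gamma(\cZ)$ are supported, and each VN outside $\cZ$ has total LLR at least $wM-M-K>0$.
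\end{proof}

\section{Failure Probability of a Trapping Set Under the Best Layering}\label{sec:ts}
As in~\cite{sun,schlegel,butler,FBrow}, we first consider a TS with a tree-like neighborhood. Let $G_\cS$ be the infinite regular graph obtained by attaching trees to the free sockets of the CNs of $G(\cS)$. The set $\cS$ is an $\infty$-core of $G_\cS$. The decoder \emph{fails} if some VN of $\cS$ is in error at the end of infinitely many iterations. Let $P_J(\cS)$ be the infimum of the failure probability over all layerings of $G_\cS$ with $J$ layers.

\begin{theo}\label{th:ts}
There is a constant $\alpha$, depending only on the degrees, such that the following hold.
\begin{itemize}
\item[(a)] Assume (A). If $\cS$ contains no stopping set and $J\ge\alpha\log_2M$, then
\[
P_J(\cS)\le\exp\big(-2^{J/(3d_v)}\big).
\]
\item[(b)] Assume (A). Let $\cS$ be an ETS of depth one without 4-cycles. There are $J_1$ and $\alpha_1>0$, depending only on $\cS$ and the degrees, such that for $J\ge J_1$,
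\[
P_J(\cS)\le\exp\big(-M^{\alpha_1J}\big).
\]
\item[(c)] Assume (B). If $\cS$ is a stable ETS, then for all $J\ge1$,
\[
P_J(\cS)\ge\exp\big(-M^{\alpha J}\big).
\]
\end{itemize}
The bounds in (a) and (b) are achieved by proper layerings.
\end{theo}

Under (B), we thus have $\log\log(1/P_J(\cS))=\Theta(J)$ for fixed $M$ and every stable ETS that is not a codeword. For the stable sets covered by (b), which include $\cS^*$ when $d_v\ge4$, we have
\[
\log\log\frac1{P_J(\cS)}=\Theta(J\log M)
\]
uniformly in $J\ge J_1$ and $M\ge M_0$. The three parts are proved in the next three subsections.

\subsection{The inward layering}
Let $\cZ$ be an $R$-core with $R\ge J_0J$. Put $D=\lfloor(J-2J_0)/w\rfloor$, and suppose that $D\ge1$. For $0\le i\le D$, let $\Gamma_i$ be the set of CNs at distance $2i$ from $\Gamma(\cZ)$. Call all remaining CNs \emph{outer}. For $i\ge1$, each CN of $\Gamma_i$ has a unique neighbor closer to $\Gamma(\cZ)$, called its \emph{parent}. Each parent is shared by $w$ CNs of $\Gamma_i$, and CNs of $\Gamma_i$ with different parents share no VN.

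The \emph{inward layering} uses, in this order,
\begin{enumerate}
\item $J_0$ layers for the outer CNs;
\item $w$ layers for each of $\Gamma_D,\Gamma_{D-1},\dots,\Gamma_1$;
\item $J_0$ layers for $\Gamma_0=\Gamma(\cZ)$.
\end{enumerate}
Within each of these groups, any proper assignment may be used.

\begin{lem}\label{lem:inward}
Under the inward layering, consider an unexposed message computed in iteration $\ell$, where $\ell\le D+3$ or $R=\infty$. Its computation tree is balanced and has distinct VNs. If the message is sent by a CN of $\Gamma_1$, its height is at least $D+\ell$.
\end{lem}
\begin{proof}
An edge from a CN of $\Gamma_i$ to a VN other than its parent has $\delta\le i$, and so is exposed. An unexposed message from $\Gamma_i$ therefore goes to the parent. Its predecessors are sent by $\Gamma_{i+1}$, or by outer CNs if $i=D$, and are computed earlier in the same iteration. Hence every path of the tree starts with the same number $d\le D$ of messages from the sets $\Gamma_i$, followed by an outer message of iteration $\ell$. (We have $d=0$ if the root is outer.)

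The outer CNs are active at only $J_0\ell$ times up to iteration $\ell$, so the path continues with at most $J_0\ell$ computed outer messages. It cannot return to $\Gamma_D$. If it did, it would enter through a VN that is not a parent, and the root would have $\delta\le2D+J_0\ell$. This is finite and at most $R$, since $2D+J_0(D+3)\le J_0J$. The root would then be exposed.

Every path thus has between $d+\ell$ and $d+J_0\ell$ computed messages. The same description applies to every subtree, so the tree is balanced. Its VNs are distinct by (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ts}(a)]
Use the inward layering with $\cZ=\cS$ and $R=\infty$. Choose $\alpha$ so large that $D\ge2\log_2M$. By (P1), the messages from $\Gamma_1$ to the parents are unexposed. By Lemma~\ref{lem:inward} and Proposition~\ref{pro:tree}, they equal $M$ in all iterations, except with probability at most
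\[
|\Gamma_1|\sum_{\ell\ge1}\exp\big(-2^{(D+\ell)/3}\big)\le\exp\big(-2^{J/(3d_v)}\big).
\]
The last inequality uses $D=J/w-O(1)$, $w<d_v$ and $M\ge M_0$. Since $\Gamma(\cS)$ is processed last, its CNs are then supported whenever they are active. Lemma~\ref{lem:peel} completes the proof.
\end{proof}

\subsection{The staggered layering}
The inward layering gives the external messages one iteration in which to become reliable. To give them a number of iterations proportional to $\log M$, we keep the missatisfied CNs nearly silent at first, by supplying them with weak inputs. An input is unreliable for a while as it grows. We therefore arrange that only one missatisfied CN goes through this phase at a time.

\begin{proof}[Proof of Theorem~\ref{th:ts}(b)]
Let $c_1,\dots,c_q$ be the missatisfied CNs. We say that $c_k$ has class $k$ and that the unsatisfied CNs have class $0$. Put
\[
J_1=\max\{J_0,64qw\log_2w\},\qquad D=\Big\lfloor\frac{\log_wM}{4q}\Big\rfloor,\qquad t_k=(2k+1)DJ .
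\]
We may assume that $D\ge4$. A CN at distance $2i$ from $\Gamma(\cS)$ is said to be at level $i$.

\emph{Construction.} Assign $\Gamma(\cS)$ properly to layers, and proceed outwards. Let a CN be in layer $j$, and let $u\notin\cS$ be one of its neighbors that lies farther from $\cS$. Place the other $w$ CNs of $u$ in the layers $j-d$ modulo $J$, one for each \emph{delay} $d$ in a set of size $w$. This set is $\{J-w,\dots,J-1\}$ if these CNs are at level at most $2kD$ in a tree attached to a CN of class $k$. Otherwise, it is $\{1,\dots,w\}$.

The layering is proper. A CN active at time $t$ reads from the next level the messages computed at the times $t-d$, or initial messages if $t-d\le0$.

\emph{Silent phase.} Let $k\ge1$ and $t\le t_{k-1}$. Since $J\ge2kw$, we have $t\le2kD(J-w)$. The computation trees of the external inputs of $c_k$ at time $t$ therefore contain no computed message at level $2kD$. These inputs have magnitude at most $K(1+w+\dots+w^{2kD-1})$. Hence, up to time $t_{k-1}$, the messages sent by $c_k$ to $\cS$ have magnitude at most
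\[
N=K\sqrt M .
\]

\emph{Reliable phase.} Consider a level-1 message read at time $t$ by a CN of class $k$. On a path with $H$ computed messages, the delays add up to at least $t$ and at most $2kDJ+(H+1)w$. The height is therefore at least $(t-2kDJ)/w-1$.

The tree is also balanced. Consider a subtree of height $H$. After $H$ steps, one of its paths has reached a time at most $0$. Delays at the same level differ by at most $w-1$, so after $H$ steps every path has reached a time at most $(w-1)H$. The reach is thus at most $wH$.

Let $\mathcal E$ be the event that, for every $k$, the CNs of class $k$ are supported whenever they are active after time $t_k-2J$. The heights involved in $\mathcal E$ are at least
\[
\frac{(D-2)J}{w}-1\ \ge\ H^*:=\frac{J\log_wM}{32qw}\ \ge\ 2\log_2M,
\]
and their lower bounds grow by at least one per iteration. By Proposition~\ref{pro:tree} and a union bound, $\mathcal E$ fails with probability at most $\exp(-2^{H^*/4})$. This has the form $\exp(-M^{\alpha_1J})$.

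\emph{Decoding on $\mathcal E$.} From time $t_0$ on, every unsatisfied CN sends $M$ to $\cS$. Every VN of $\cS$ has such a CN, because the depth is one. We show by induction on $k$ that the messages from $c_1,\dots,c_k$ to $\cS$ are nonnegative at time $t_k$. For $k=0$, there is nothing to prove.

Let $c_k$ join $u$ and $v$. During $(t_{k-1},t_k]$, the CNs $c_j$ with $j<k$ are supported, and those with $j>k$ send at least $-N$. Put $N'=\theta+d_vN$. We claim that, throughout this interval, a message of $c_j$ with $j<k$ is at least $-N'$ if it forwards an output of $u$ or $v$, and is nonnegative otherwise. Assume that this holds before an update.
\begin{itemize}
\item At $u$, the message $M$ of an unsatisfied CN offsets the message of $c_k$. The messages entering $u$ from CNs $c_j$ with $j<k$ are nonnegative, since no second CN joins $u$ and $v$. By (\ref{eq:low}), a forwarded output of $u$ is at least $-N'$. The same holds for $v$.
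\item At any other VN, one incoming message is $M$ and the others are at least $-N'$. A forwarded output is at least $M-\theta-d_vN'$, which is nonnegative for $M\ge M_0$.
\end{itemize}
This proves the claim.

After time $t_k-2J$, the CN $c_k$ is supported, and its updates give at least $M-\theta-d_vN\ge0$. During $(t_k-J,t_k]$, the second case above therefore applies to $u$ and $v$ as well. Each $c_j$ is updated in this interval, which completes the induction.

After time $t_q$, all missatisfied CNs are supported, and their messages to $\cS$ remain nonnegative by (\ref{eq:low}). Every total LLR in $\cS$ is then at least $M-K>0$.
\end{proof}

\subsection{A lower bound for all layerings}
The following proposition contains Theorem~\ref{th:ts}(c), and also covers finite codes.

\begin{pro}\label{pro:lb}
Assume (B). Let $\cZ$ be an $R$-core of $G$, and let $\cS$ be a stable ETS such that $G(\cS)$ is a component of $G(\cZ)$. For any layering with $J$ layers, let $P$ be the probability that all VNs of $\cS$ are in error at the end of every iteration. If $R=\infty$, then $P\ge\exp(-M^{\alpha J})$. If $G$ has $n$ VNs, $R<\infty$, and $I=\lfloor R/J\rfloor\ge2\log_2M+4$, then
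\begin{equation}\label{eq:lb}
P\ge\exp\big(-M^{\alpha J}\big)-4nd_v\exp\big(-2^{(I-3)/3}\big).
\end{equation}
\end{pro}
\begin{proof}
Let $T=\lceil2\log_2M\rceil$, and put $I=\infty$ if $R=\infty$. Let $U$ consist of $\cS$ and all VNs within distance $2JT+1$ of $\Gamma(\cS)$. Since $JT\le R$, the VNs of $U\setminus\cS$ lie in disjoint trees attached to $\Gamma(\cS)$.

Define a binary word $\xi$ on $U$ as follows. It is $1$ on $\cS$, and $0$ in the trees attached to missatisfied CNs. In the other trees, proceed outwards and assign $1$ to exactly one child of each CN whose neighbor on the side of $\cS$ has value $1$. The word $\xi$ satisfies all CNs within distance $2JT$ of $\Gamma(\cS)$.

Let $\mathcal A$ be the event that $\lambda_u=(-1)^{\xi_u}K$ for all $u\in U$. Each of these values has probability at least $Q(\sigma K/2+1/\sigma)$, and $|U|=O(|\cS|(\kappa w)^{JT})$. For a suitable $\alpha$ and $M\ge M_0$, we thus have $\Pr\{\mathcal A\}\ge2\exp(-M^{\alpha J})$.

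Condition on $\mathcal A$. Consider a message $x_{c\to v}$ computed in the first $T$ iterations, where $c$ is within distance $2$ of $\Gamma(\cS)$. Its tree involves only VNs of $U$ and CNs satisfied by $\xi$. By the sign symmetry of (\ref{eq:upd}), it equals $(-1)^{\xi_v}$ times the value it would have if all channel LLRs were $K$. Since $K\ge1+\ln\kappa$, induction shows that the latter value is at least $\min\{M,2^H-1\}$ for height $H$.

Hence all VNs of $\cS$ are in error during the first $T$ iterations. At the end of iteration $T$, all messages into $\cS$ equal $-M$, and the missatisfied CNs are supported.

Now consider the messages that support the missatisfied CNs and are computed in iterations $T<\ell\le I$. They are unexposed, with height at least $\ell$ and reach at most $R$. Their trees have distinct VNs, and meet $U$ only where $\xi=0$. By the second part of Proposition~\ref{pro:tree}, the conditional probability that one of them differs from $M$ is at most
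\[
|\Gamma(\cS)|\,\kappa w\sum_{\ell>T}\exp\big(-2^{\ell/3}\big)\le\frac12 .
\]
By Lemma~\ref{lem:lock}, the VNs of $\cS$ are therefore in error through iteration $I$ with probability at least $\Pr\{\mathcal A\}/2$. This settles the case $R=\infty$.

In the finite case, (P2) and Proposition~\ref{pro:tree} show that the hypothesis of Lemma~\ref{lem:settle} fails with probability at most $4nd_v\exp(-2^{(I-3)/3})$. When it holds, the missatisfied CNs stay supported after iteration $I$, so Lemma~\ref{lem:lock} applies for all time.
\end{proof}

\section{Error Floor of LDPC Codes Under the Best Layering}\label{sec:code}
In Subsection~\ref{sub:qc}, we apply the inward layering to finite codes that have a core. In Subsection~\ref{sub:ens}, we show that a core can be found in all but a small fraction of regular codes, and derive the error floor of the ensemble.

\subsection{Codes with a core, and their QC liftings}\label{sub:qc}
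\begin{theo}\label{th:code}
Assume (A), and let $J\ge\alpha\log_2M$. Let $G$ have $n$ VNs and a $(J_0J)$-core $\cZ$ of depth at most $h$. Under the inward layering, with probability at least
\[
1-n\exp\big(-2^{J/(3d_v)}\big),
\]
no VN is in error at the end of any iteration $\ell\ge J$. The level $M_0$ depends on $h$, but not otherwise on $G$ or $\cZ$.
\end{theo}
\begin{proof}
Let $I=D+3\le J$, with $D$ as in the inward layering. Consider the messages from $\Gamma_1$ to the parents in iterations $1,\dots,I$, and all unexposed messages of iterations $I-3,\dots,I$. There are at most $nd_vI$ of them, and each has height at least $D\ge2\log_2M$. By Lemma~\ref{lem:inward} and Proposition~\ref{pro:tree}, they all equal $M$ except with probability at most
\[
nd_v(D+3)\exp\big(-2^{D/3}\big)\le n\exp\big(-2^{J/(3d_v)}\big).
\]
In that event, the CNs of $\Gamma(\cZ)$ are supported whenever they are active up to iteration $I$. By Lemma~\ref{lem:settle}, they remain supported afterwards, and the VNs outside $\cZ$ are correct. Since $J\ge2h+1$ for $M\ge M_0$, Lemma~\ref{lem:peel} shows that the VNs of $\cZ$ are correct too.
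\end{proof}

Whenever we quote the FER of the inward layering, the decoder is assumed to run at least $J$ iterations.

\begin{cor}\label{cor:qc}
Let a base graph with $n_b$ VNs satisfy the hypotheses of Theorem~\ref{th:code}. Then there is one order of the row blocks for which every QC lifting, with any lifting degree $p$ and any circulant shifts, has FER at most $pn_b\exp(-2^{J/(3d_v)})$.
\end{cor}
\begin{proof}
Let $\cZ$ be the preimage of the core $\cZ_b$ of the base graph $G_b$. A cycle of $G/\cZ$ projects to a closed non-backtracking walk in $G_b/\cZ_b$, which contains a cycle. So $\cZ$ is a $(J_0J)$-core. Peeling rounds and distances to the core are preserved by lifting. The inward layering of $G_b$ thus lifts to an inward layering of $G$ whose layers are unions of row blocks. Now apply Theorem~\ref{th:code}.
\end{proof}

\subsection{Regular ensembles}\label{sub:ens}
Let $G$ be uniformly distributed over the $(d_v,d_c)$-regular Tanner graphs with $n$ VNs, where $d_c$ divides $nd_v$. The \emph{expurgated ensemble} $\mathcal G_{n,s}$ is obtained by conditioning on the absence of stopping sets with fewer than $s$ VNs; see~\cite{mct}. We fix $s\ge2$ with $sd_v$ even, and put
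\[
k_s=\frac{s(d_v-2)}2,\qquad k_0=\max\Big\{2,\frac{d_v(d_v-3)}2\Big\}.
\]

\begin{theo}\label{th:ens}
For fixed $s$, $\sigma$, $K$ and $M$, the following hold as $n\to\infty$, where the FER is averaged over $\mathcal G_{n,s}$.
\begin{itemize}
\item[(a)] The FER of ML decoding is $\Omega(n^{-k_s})$.
\item[(b)] Assume (A). A proper layering with $J=\lceil4d_v\log_2\log_2n\rceil$ layers can be computed from the graph in polynomial time, such that the FER after $J$ or more iterations is $O(n^{-k_s})$.
\item[(c)] Assume (B). There is $\alpha_2>0$ such that, for any choice of a layering with $J\le\alpha_2\log\log n$ layers for each graph, the FER is at least $n^{-k_0-o(1)}$. For bounded $J$, and in particular for flooding, it is $\Omega(n^{-k_0})$. These bounds hold for any number of iterations and any stopping rule.
\end{itemize}
\end{theo}

\begin{ex}
For $d_v=5$ and $s=6$, the flooding floor is at least of order $n^{-5}$, however large the fixed level $M$ is. Reordering the rows lowers it to the ML order $n^{-9}$. For $d_v=3$ and $s=20$, the two orders are $n^{-2}$ and $n^{-10}$. Under (B), whenever $k_s>k_0$, the number of layers needed to reach the ML order is $\Theta(\log\log n)$.
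\end{ex}

The proof needs two lemmas. The \emph{excess} of a graph is its number of edges minus its number of nodes. We use the following observation.
\begin{itemize}
\item[(P3)] A connected graph of minimum degree at least two has larger excess than any of its nonempty proper subgraphs.
\end{itemize}
Indeed, each added node receives at least two ends of added edges, and at least one further end lies in the subgraph.

\begin{lem}\label{lem:core}
Let $k\ge1$, $2\le R<\infty$ and $g=4R+4$. Suppose that $G$ has no connected subgraph with at most $(4k+3)g$ edges and excess greater than $k$. Then an $R$-core $\cZ$ with the following properties can be found in polynomial time.
\begin{itemize}
\item[(a)] Either $\cZ$ has depth at most $2k+1$, or it contains a stopping set with at most $2k$ VNs.
\item[(b)] If $F^*\subseteq G$ is connected and has minimum degree at least two, excess $k$ and at most $g$ edges, then $F^*$, together with degree-one CNs, is a component of $G(\cZ)$.
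\end{itemize}
\end{lem}
\begin{proof}
Start with an empty graph $F$. As long as possible, add to $F$ one of the following, with at most $g$ edges:
\begin{itemize}
\item a cycle disjoint from $F$;
\item a path whose ends, possibly equal, lie in $F$, and whose edges and other nodes do not.
\end{itemize}
Both can be found by breadth-first search. A component of excess $e$ is built from $e$ paths and at most $e+1$ cycles. The first component to have excess above $k$ would have excess at most $2k+1$, and hence at most $(4k+3)g$ edges. So every component of the final $F$ has excess at most $k$.

Let $\cZ$ be the set of VNs of $F$. Since no path of length one or two can be added, $G(\cZ)$ consists of $F$ and degree-one CNs. A cycle of $G/\cZ$ of length at most $4R+2$, extended by at most two edges, would give a further cycle or path to add. Hence $\cZ$ is an $R$-core.

A VN that survives the first round of peeling has degree $d_v\ge3$ in $F$. In a component of $F$, the nonnegative numbers $\deg(\cdot)-2$ add up to at most $2k$. Thus at most $2k$ VNs survive in each component. As components are peeled independently, (a) follows.

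If an edge of $F^*$ were missing from $F$, we could walk from it along $F^*$ in both directions and find a cycle or path to add. So $F^*\subseteq F$. By (P3), $F^*$ is a whole component of $F$, which proves (b).
\end{proof}

We use the following consequence of McKay's estimates~\cite{mckay}. There are constants $\mu_1,\mu_2>0$ such that, for large $n$, any given set of $e\le\log n$ edges that respects the degree bounds is present in $G$ with probability between $(\mu_1/n)^e$ and $(\mu_2/n)^e$. In particular, the expected number of copies of a fixed graph of excess $k$ that respects the degree bounds is $\Theta(n^{-k})$.

\begin{lem}\label{lem:count}
Fix positive integers $k$ and $a\le a'$. The unconditioned random graph $G$ has the following properties.
\begin{itemize}
\item[(a)] For some $\epsilon>0$, it has a connected subgraph with at most $\epsilon\log n$ edges and excess greater than $k$ with probability $O(n^{-k-1/2})$.
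\item[(b)] It has a stopping set of size between $a$ and $a'$ with probability $O(n^{-a(d_v-2)/2})$.
\item[(c)] Let $F^*$ be a fixed connected Tanner graph that respects the degree bounds and has minimum degree at least two and excess $k$. Then $G$ contains a copy of $F^*$ with probability $\Theta(n^{-k})$. Given this, with probability $1-o(1)$, the copy is unique and contains the subgraph of every stopping set of size at most $a'$.
\end{itemize}
\end{lem}
\begin{proof}
(a) It suffices to consider trees with $k+2$ added edges. With $e$ edges in total, there are at most $4^ee^{O(1)}$ such graphs up to isomorphism. Each has at most $\mu_2^en^{-k-1}$ expected copies. Sum over $e\le\epsilon\log n$ with $\epsilon$ small.

(b) A stopping set of size $j$ has $jd_v$ edges and at most $jd_v/2$ CNs, so its excess is at least $j(d_v-2)/2$. There are finitely many shapes.

(c) Consider the union of a copy of $F^*$ with another copy, or with the subgraph of a connected stopping set not contained in it. This union has excess at least $k+1$. If the two graphs meet, this follows from (P3). If they are disjoint, it holds because both have positive excess. There are finitely many such unions, so their expected number is $O(n^{-k-1})$. The claims follow from the Bonferroni inequality.
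\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ens}]
By Lemma~\ref{lem:count}(b), the event that defines $\mathcal G_{n,s}$ has probability $1-o(1)$.

(a) Place $s$ VNs on a ring. If $d_v$ is even, join consecutive VNs by $d_v/2$ CNs of degree two. If $d_v$ is odd, join them alternately by $1$ and $d_v-1$ such CNs. The resulting graph has excess $k_s$, is the subgraph of a codeword, and contains no smaller stopping set. By Lemma~\ref{lem:count}(c), it occurs in $\mathcal G_{n,s}$ with probability $\Omega(n^{-k_s})$. When it occurs, the ML FER is at least $Q(\sqrt s/\sigma)$.

(b) Apply Lemma~\ref{lem:core} with $k=k_s$ and $R=J_0J=O(\log\log n)$. By Lemma~\ref{lem:count}(a) and (b), it yields a core of depth at most $2k_s+1$ for all but a fraction $O(n^{-k_s})$ of the ensemble. For these graphs, use the inward layering. Theorem~\ref{th:code} bounds their FER by $n\exp(-(\log_2n)^{4/3})=o(n^{-k_s})$. For the other graphs, use any proper layering.

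(c) Let $F^*$ be the subgraph of the set $\cS^*$ of Example~\ref{ex:star}, without its unsatisfied CNs. It has minimum degree two and excess $k_0$, and contains the subgraph of no stopping set. Take $R=\lfloor\epsilon'\log n\rfloor$ with $\epsilon'>0$ small. By Lemma~\ref{lem:count}(a) and (c), a fraction $\Omega(n^{-k_0})$ of $\mathcal G_{n,s}$ contains $F^*$ and satisfies the hypothesis of Lemma~\ref{lem:core} with $k=k_0$. By Lemma~\ref{lem:core}(b), Proposition~\ref{pro:lb} applies to each of these graphs, with any layering.

For small $\alpha_2$ and $J\le\alpha_2\log\log n$, the first term of (\ref{eq:lb}) is at least $\exp(-\sqrt{\ln n})=n^{-o(1)}$. For bounded $J$, it is bounded away from zero. Since $I\ge\sqrt{\log n}$ for large $n$, the second term is smaller than any power of $1/n$.
\end{proof}

The gap between the two schedules also appears for individual codes.

\begin{cor}\label{cor:one}
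Assume (B). There is $\gamma>0$ such that a fraction $1-o(1)$ of the regular Tanner graphs with $n$ VNs that contain $\cS^*$ have both of the following properties. The flooding FER is bounded below by a positive constant, for any number of iterations. A proper layering with $J=O(\log n)$ layers has FER at most $\exp(-n^\gamma)$ after $J$ or more iterations.
\end{cor}
\begin{proof}
Take $F^*$ and $R=\lfloor\epsilon'\log n\rfloor$ as in the preceding proof. By Lemma~\ref{lem:count}, almost all graphs that contain $F^*$ satisfy the hypothesis of Lemma~\ref{lem:core} with $k=k_0$, and have no stopping set of size at most $2k_0$. They thus have an $R$-core of depth at most $2k_0+1$ with $G(\cS^*)$ as a component. Apply Proposition~\ref{pro:lb} with $J=1$, and Theorem~\ref{th:code} with $J=\lfloor R/J_0\rfloor$.
\end{proof}

One of these graphs, with $n_b$ VNs, can be used as the base graph in Corollary~\ref{cor:qc}. Take zero shifts on $G(\cS^*)$ and $p=\lfloor\exp(n_b^{\gamma/2})\rfloor$. This gives QC codes of length $n$ with $n/(\log n)^{O(1)}$ disjoint copies of $\cS^*$, whose FER still tends to zero under a suitable order of the row blocks.

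\section{Conclusion}\label{sec:con}
In this paper, we showed that the order of the rows alone can make an isolated TS without stopping sets arbitrarily harmless under the saturating SPA, when the fixed saturation level is large enough. For stable ETSs at high SNR, the best failure probability is doubly exponentially small in the number of layers, and no smaller. For expurgated regular ensembles, $O(\log\log n)$ layers attain the order of the ML floor. The schedule is obtained from the short cycles of the graph, without a search over permutations.

The results are asymptotic, and we did not optimize the constants. They give no numerical prediction for short codes with many overlapping TSs, such as those simulated in~\cite{FBrow}, and they do not cover VNs of degree two. For stable ETSs of depth greater than one, we have determined the order of $\log\log(1/P_J)$ in $J$, but not in $M$. It would be interesting to characterize the TSs for which it is of order $J\log M$.

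\section{Appendix: Proof of Proposition~\ref{pro:tree}}
Call a tree \emph{admissible} if it has distinct VNs and, when only (A) is assumed, is balanced. Under (B), we also allow channel LLRs fixed to $K$. Subtrees of admissible trees are admissible.

Write $B(x)=\mathbb E[e^{-x/2}]$. Every channel LLR satisfies
\[
B(\lambda_u)\le\beta_{ch}:=e^{-1/(2\sigma^2)}+e^{-K_0/2}.
\]
Choose $K_0$ so that $\beta_{ch}\le1$, and so that $\kappa\beta_{ch}<1$ under (B). Let $\tilde x$ be the value of a message $x$ before clipping, and suppose that all its predecessors have $B\le\beta\le1$. From (\ref{eq:box}), independence and $w\ge2$, we obtain, as in~\cite{kri},
\begin{equation}\label{eq:bh}
B(\tilde x)\le\kappa\beta_{ch}\beta^2,\qquad B(x)\le\kappa\beta_{ch}\beta^2+e^{-M/2}.
\end{equation}
Let $\beta_H$ and $\varepsilon_H$ be the suprema of $B(x)$ and $\Pr\{x\ne M\}$ over admissible trees of height at least $H$.

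\emph{Step 1: there is $H_0$, independent of $K$ and $M$, with $\beta_{H_0}\le1/(4\kappa)$.}
Under (B), for large $M$, (\ref{eq:bh}) shows that all messages have $B\le1$. It then gives $\beta_H\le(\kappa\beta_{ch})^H+e^{-M/2}/(1-\kappa\beta_{ch})$, which suffices.

Under (A), choose $H_0$ so that unclipped DE gives $B\le1/(8\kappa)$ for the CN messages after $H_0$ iterations. There are finitely many balanced trees of height exactly $H_0$. On each of them, the unclipped message is the exact LLR of the root bit, given at least the observations of the full tree of height $H_0$. Additional observations do not increase the Bhattacharyya parameter~\cite{mct}, so this message has $B\le1/(8\kappa)$.

As $K,M\to\infty$, the clipped message is eventually equal to the unclipped one. By (\ref{eq:box}) and $e^{-[x]_M/2}\le1+e^{-x/2}$, the variable $e^{-x/2}$ is bounded, uniformly in $K$ and $M$, by a multilinear polynomial in the independent integrable variables $e^{-r_u/\sigma^2}$. By dominated convergence, $B(x)\le1/(4\kappa)$ on all these trees once $K$ and $M$ are large. For trees of greater height, the bound follows from (\ref{eq:bh}) by induction on the reach.

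\emph{Step 2: saturation becomes likely.}
For $H\ge H_0$, (\ref{eq:bh}) gives
\[
2\kappa\beta_{H+1}\le\max\big\{(2\kappa\beta_H)^2,\ 4\kappa e^{-M/2}\big\},\qquad 2\kappa\beta_{H_0}\le\tfrac12 .
\]
Hence $\beta_H\le2e^{-M/2}$ for $H\ge H_0+\lceil\log_2M\rceil$. Put $H_1=H_0+\lceil\log_2M\rceil+1$. Since $x\ne M$ means $\tilde x<M$, Markov's inequality and (\ref{eq:bh}) give
\[
\varepsilon_{H_1}\le e^{M/2}\kappa\,(2e^{-M/2})^2=4\kappa e^{-M/2}.
\]

\emph{Step 3: the error probability is squared every three levels.}
Suppose that no VN in the first three levels of the tree has two incoming messages different from $M$. Three applications of Lemma~\ref{lem:heal} then give $x=M$. Two messages entering the same VN are independent. In the first three levels of a tree of height at least $H+3$, they have height at least $H$. Therefore $\varepsilon_{H+3}\le C\varepsilon_H^2$, where $C\ge1$ depends only on the degrees.

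For large $M$, we have $C\varepsilon_{H_1}\le e^{-M/4}$. Thus, for $H\ge H_1$,
\[
\varepsilon_H\le\exp\Big(-\frac M4\,2^{\lfloor(H-H_1)/3\rfloor}\Big).
\]
Finally, $2^{H_1/3}=O(M^{1/3})$. For large $M$, the right-hand side is therefore at most $\exp(-2^{H/3})$, and $H_1\le2\log_2M$. This completes the proof.

\begin{thebibliography}{20}

\bibitem{richardson}
T.~Richardson, ``Error floors of LDPC codes,'' in \emph{Proc. 41st Allerton Conf. Commun., Control, Comput.}, 2003, pp.~1426--1435.

\bibitem{sun}
J.~Sun, ``Studies on graph-based coding systems,'' Ph.D. dissertation, Ohio State Univ., 2004.

\bibitem{schlegel}
C.~Schlegel and S.~Zhang, ``On the dynamics of the error floor behavior in (regular) LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, pp.~3248--3264, 2010.

\bibitem{butler}
B.~K. Butler and P.~H. Siegel, ``Error floor approximation for LDPC codes in the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7416--7441, 2014.

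\bibitem{zhangsiegel}
X.~Zhang and P.~H. Siegel, ``Quantized iterative message passing decoders with low error floor for LDPC codes,'' \emph{IEEE Trans. Commun.}, vol.~62, no.~1, pp.~1--14, 2014.

\bibitem{hocevar}
D.~Hocevar, ``A reduced complexity decoder architecture via layered decoding of LDPC codes,'' in \emph{Proc. IEEE Workshop Signal Process. Syst.}, 2004, pp.~107--112.

\bibitem{sharon}
E.~Sharon, S.~Litsyn, and J.~Goldberger, ``Efficient serial message-passing schedules for LDPC decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, pp.~4076--4091, 2007.

\bibitem{FBrow}
A.~Farsiabi and A.~H. Banihashemi, ``Error floor analysis of LDPC row layered decoders,'' arXiv:2104.06867, 2021.

\bibitem{FBcol}
A.~Farsiabi and A.~H. Banihashemi, ``Error floor analysis of LDPC column layered decoders,'' arXiv:2107.11479, 2021.

\bibitem{raveendran}
N.~Raveendran and B.~Vasi\'c, ``Trapping set analysis of horizontal layered decoder,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 2018, pp.~1--6.

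\bibitem{xiao}
H.~Xiao and A.~H. Banihashemi, ``Graph-based message-passing schedules for decoding LDPC codes,'' \emph{IEEE Trans. Commun.}, vol.~52, no.~12, pp.~2098--2105, 2004.

\bibitem{casado}
A.~I.~V. Casado, M.~Griot, and R.~D. Wesel, ``LDPC decoders with informed dynamic scheduling,'' \emph{IEEE Trans. Commun.}, vol.~58, no.~12, pp.~3470--3479, 2010.

\bibitem{lee}
H.~Lee and Y.~Ueng, ``LDPC decoding scheduling for faster convergence and lower error floor,'' \emph{IEEE Trans. Commun.}, vol.~62, no.~9, pp.~3104--3113, 2014.

\bibitem{chang}
D.~Chang, Z.~Ma, G.~Wang, G.~Yan, and D.~Yin, ``An optimization model for offline scheduling policy of low-density parity-check codes,'' arXiv:2303.13762, 2023.

\bibitem{krieg}
F.~Krieg, J.~Clausius, M.~Geiselhart, and S.~ten Brink, ``A comparative study of ensemble decoding methods for short length LDPC codes,'' arXiv:2410.23980, 2024.

\bibitem{tomasoni}
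A.~Tomasoni, S.~Bellini, and M.~Ferrari, ``Thresholds of absorbing sets in low-density parity-check codes,'' \emph{IEEE Trans. Commun.}, vol.~65, no.~8, pp.~3238--3249, 2017.

\bibitem{kri}
S.~Kudekar, T.~Richardson, and A.~Iyengar, ``Analysis of saturated belief propagation decoding of low-density parity-check codes,'' arXiv:1412.8090, 2014.

\bibitem{mct}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge, U.K.: Cambridge Univ. Press, 2008.

\bibitem{lentmaier}
M.~Lentmaier, D.~V. Truhachev, K.~Sh. Zigangirov, and D.~J. Costello, Jr., ``An analysis of the block error probability performance of iterative decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, pp.~3834--3855, 2005.

\bibitem{mckay}
B.~D. McKay, ``Subgraphs of random graphs with specified degrees,'' \emph{Congressus Numerantium}, vol.~33, pp.~213--223, 1981.

\end{thebibliography}
\end{document}
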